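# Systematic DFT Filter Banks: A Sharp Logarithmic Lower Bound on the Codeword Variance for Smooth Prototypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaezi and Labeau showed that a BCH-DFT frame with integer oversampling has a tight systematic form, and proposed extending their theory to oversampled DFT filter banks. We determine how much of this conclusion survives. For a tight cyclic DFT filter bank, we prove a lower bound on the variance gain of systematic encoding that holds for every choice of the systematic samples, however irregular. The bound has the right leading constant for standard windows. With twofold oversampling, even decimation $D$, and an even number $L\ge4$ of blocks, the least gain is $\frac2\pi\ln\min\{D,L\}+O(1)$ for the sine window and $\frac4{\pi^2}\ln\min\{D,L\}+O(1)$ for the Vorbis window. We also locate the smoothness at which the gain becomes unbounded. For bounded redundancy, $L\ge D$, and prototypes of length $O(D)$ with concave modulus of continuity $\omega$, the gain is at least a constant times $\int_{1/D}^1dt/\omega(t)$. This order is attained at redundancy two.

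## I. Introduction

A systematic encoder copies its $k$ data samples into the codeword and fills the other $n-k$ positions with parity samples. Over the complex field, the parity samples can be much larger than the data, and a quantizer with a fixed number of levels must then be made coarser. The ratio of the codeword variance to the data variance measures this cost. We call it the *variance gain*.

Vaezi and Labeau [1] studied this quantity for DFT frames. They showed that it depends on the positions of the systematic samples, and that it takes its least possible value, one, exactly when the systematic frame is tight. For BCH-DFT codes with integer oversampling, equally spaced positions achieve this value. Their paper ends by proposing an extension to oversampled DFT filter banks.

A BCH-DFT code applied block by block is a DFT filter bank with a rectangular prototype. Practical banks use smooth, overlapping prototypes, and their systematic samples may be placed anywhere in the time-frequency grid. We show that no placement preserves the conclusion of [1] for such banks. There are three main results.

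1. For every tight cyclic bank and every placement, we bound the smallest eigenvalue from above and the variance gain from below. The bounds depend on how much the prototype changes under a small shift and a small modulation (Theorems 1 and 2).
2. For a class of twofold oversampled banks with even decimation, which includes the sine and Vorbis windows, we find the minimum gain over all $\binom{2k}{k}$ placements up to an additive constant (Theorem 3).
3. For long signals and prototypes that overlap a bounded number of blocks, we show that bounded gain at redundancy two is compatible with a concave modulus of continuity $\omega$ exactly when $\int_0^1dt/\omega(t)<\infty$ (Theorem 4).

These results belong to the family of Balian–Low theorems, since the gain is the mean squared norm of the dual of a Gabor basis. When the selected samples form a lattice, the obstruction is the classical zero of the Zak transform [2, Lemma 8.4.2]. Daubechies and Janssen [3] showed that a critical lattice system whose window has finite fourth moments in time and frequency cannot be both complete and minimal; see [4] for refinements. Nitzan and Olsen [5] proved finite-dimensional Balian–Low theorems on lattices, with constants that depend on the Riesz bounds. The recent paper [6] uses determinant windings and Stokes' theorem on lattices of general shape.

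For irregular sets, Riesz bases with well-localized windows are excluded in [7], [8]; see also [9]. The closest quantitative result we know is that of Gröchenig, Romero, and Speckbacher [10]. They prove that the lower frame bound decays at least linearly as the density approaches its critical value. That result concerns an extreme eigenvalue, with an unspecified constant. The variance gain is an average over the whole spectrum, and a bound on one eigenvalue does not show that it diverges. We know of no earlier sharp bound on this average for arbitrary sets.

Our proof builds a substitute for the Zak transform that needs no lattice. Its winding argument is adapted from Exel and Loring's treatment of almost commuting unitaries [11]; see also [12]. To reach the whole spectrum with a sharp constant, we replace the winding number by a curvature integral that depends on a regularization parameter. This gives a differential inequality for the trace of the resolvent.

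Section II contains preliminaries. Sections III and IV define DFT filter banks and their systematic forms. Section V treats the eigenvalues, and Section VI the variance gain. Section VII gives the matching constructions, and Section VIII concludes. The longer proofs are in the Appendix.

We write $(\cdot)^H$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Subscripts $x$ and $y$ denote partial derivatives.

## II. Definitions and Preliminaries

The rows of an $n\times k$ matrix $G$ form a *frame* if $G$ has rank $k$. The frame is *tight* if $G^HG$ is a multiple of $I$. Singular values $\sigma_j$ are listed in decreasing order.

**Proposition 1** (Weyl [13]). *For matrices $X,Y$ of the same size, $|\sigma_j(X)-\sigma_j(Y)|\le\|X-Y\|$ for every $j$.*

The next identity is the standard curvature formula for the graph of a matrix. We include the computation.

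**Lemma 1.** *Let $X(x,y)$ be a smooth family of $k\times k$ matrices and let $\tau>0$. Put*
$$R=(\tau I+X^HX)^{-1},\qquad \tilde R=(\tau I+XX^H)^{-1},$$
$$P=\operatorname{Im}\operatorname{tr}(RX^HX_x),\qquad Q=\operatorname{Im}\operatorname{tr}(RX^HX_y).$$
*Then*
$$|Q_x-P_y|\le2\tau\,\|X_x\|\,\|X_y\|\operatorname{tr}R^2. \tag{1}$$

*Proof.* Since $I-XRX^H=\tau\tilde R$, we have
$$(RX^H)_x=\tau RX_x^H\tilde R-RX^HX_xRX^H,$$
and likewise for $y$. In $Q_x-P_y$, the terms containing $X_{xy}$ cancel. So do the two terms $\operatorname{tr}(RX^HX_xRX^HX_y)$, by cyclicity of the trace. The remaining two traces are complex conjugates, so
$$Q_x-P_y=2\tau\operatorname{Im}\operatorname{tr}(RX_x^H\tilde RX_y).$$
The last trace has modulus at most $\|RX_x^H\|_F\|\tilde RX_y\|_F$. Because $X$ is square, $\|R\|_F^2=\|\tilde R\|_F^2=\operatorname{tr}R^2$, and (1) follows. ∎

## III. DFT Filter Banks

### A. Cyclic Filter Banks

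Signals are indexed by $\mathbb Z_k$. Define the shift and the modulation by
$$(Tf)[u]=f[u-1],\qquad(\Omega f)[u]=e^{2\pi iu/k}f[u].$$
They satisfy $\Omega T=e^{2\pi i/k}T\Omega$.

Fix a decimation factor $D$ and a number of channels $M\ge D$, both dividing $k$. The number of blocks is $L=k/D$, the redundancy is $\rho=M/D$, and the codeword length is $n=LM$. For $f\in\mathbb C^k$, put
$$f_{m,b}=\Omega^{bk/M}T^{mD}f,\qquad m\in\mathbb Z_L,\ b\in\mathbb Z_M,$$
and let $G(f)$ be the $n\times k$ matrix with rows $f_{m,b}^H$.

**Definition 1.** A *tight DFT filter bank* with prototype $g$ is a matrix $G=G(g)$ with $\|g\|=1$ and $G^HG=\rho I$.

If $g$ equals $D^{-1/2}$ on $\{0,\dots,D-1\}$ and vanishes elsewhere, then $G$ applies an $(M,D)$ complex BCH-DFT code to each block, up to phases of the rows. This is the setting of [1].

### B. Connection to Frame Theory

We measure prototypes in the norm
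$$\|f\|_G=\|G(f)\|.$$
Its square is the upper frame bound of the system generated by $f$. It is invariant under $T$ and $\Omega$, and $\|g\|_G=\sqrt\rho$ for a tight bank. The following estimate is a variant of the computation for painless expansions [14].

**Lemma 2.** *Let $f$ vanish outside $J\subset\mathbb Z_k$. Let $w(u)$ be the number of points of $J$ congruent to $u$ modulo $M$. Then*
$$\|f\|_G^2\le M\max_r\sum_{u\in J,\ u\equiv r\ (\mathrm{mod}\ D)}w(u)\,|f[u]|^2. \tag{2}$$
*If $w=1$ on $J$, then $G(f)^HG(f)$ is diagonal.*

*Proof.* Parseval's identity in $b$ and the Cauchy–Schwarz inequality give
$$\begin{aligned}
\|G(f)\mathbf x\|^2&=M\sum_m\sum_{c\in\mathbb Z_M}\Big|\sum_{u\in J,\ u\equiv c\ (\mathrm{mod}\ M)}\overline{f[u]}\,\mathbf x[u+mD]\Big|^2\\
&\le M\sum_m\sum_{u\in J}w(u)\,|f[u]|^2\,|\mathbf x[u+mD]|^2 .
\end{aligned}$$
Collecting the coefficient of each $|\mathbf x[r]|^2$ gives (2). If $w=1$ on $J$, the inequality above is an equality. ∎

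For any $f$, the $r$th diagonal entry of $G(f)^HG(f)$ is $M\sum_{u\equiv r\,(\mathrm{mod}\,D)}|f[u]|^2$. In particular, the prototype of a tight bank satisfies
$$|g[u]|\le D^{-1/2}\quad\text{for all }u. \tag{3}$$

## IV. Systematic DFT Filter Banks

### A. Construction

A *pattern* is any set $\Lambda\subset\mathbb Z_L\times\mathbb Z_M$ with $k$ elements. Let $G_\Lambda$ consist of the corresponding rows of a tight bank $G$. If $G_\Lambda$ is invertible, the construction of [1] gives the systematic frame
$$G_{\rm sys}=GG_\Lambda^{-1}.$$
Its codewords carry the data in the positions $\Lambda$.

### B. Optimality Condition

Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $G_\Lambda G_\Lambda^H$. They sum to $k$, and $G_{\rm sys}^HG_{\rm sys}=\rho(G_\Lambda G_\Lambda^H)^{-1}$. For white data, the variance gain is therefore
$$\gamma(\Lambda)=\frac1n\operatorname{tr}(G_{\rm sys}^HG_{\rm sys})=\frac1k\sum_{j=1}^k\frac1{\lambda_j}. \tag{4}$$
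We put $\gamma(\Lambda)=\infty$ when $G_\Lambda$ is singular.

As in [1], $\gamma(\Lambda)\ge1$, with equality exactly when all $\lambda_j=1$, that is, when $G_{\rm sys}$ is tight. Under the white quantization-noise model, linear reconstruction has mean-squared error $\sigma_q^2/\rho$. If the quantizer step is proportional to the root-mean-square value of the codeword, this error is proportional to $\gamma(\Lambda)$.

## V. Main Results on the Eigenvalues

Throughout this section and the next, $G$ is a tight DFT filter bank and $\Lambda$ is an arbitrary pattern.

**Definition 2.** Let $s\ge1$ be an integer and put $\theta=2\pi s/k$. A pair $(\alpha,\beta)$ is *admissible for the step $s$* if there are unimodular scalars $\eta,\eta'$ such that $U=\eta T^s$ and $V=\eta'\Omega$ satisfy
$$\alpha\ge\|Ug-g\|_G+\theta\sqrt\rho,\qquad\beta\ge\|Vg-g\|_G+\theta\sqrt\rho .$$
For such a pair we write
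$$d=\frac{\alpha+\beta}2,\qquad a=\frac{\theta}{2\alpha\beta}=\frac{\pi s}{k\alpha\beta}. \tag{5}$$

For smooth prototypes of length comparable to $D$, bounded redundancy, and $s=1$, one can take $\alpha$ of order $1/D$ and $\beta$ of order $1/L$. Then $d$ is small, while $a$ is of order one.

The next lemma supplies the substitute for the Zak transform.

**Lemma 3.** *For every admissible pair there are constant unitary matrices $A,B$ and a smooth family $X(x,y)$ of $k\times k$ matrices on $[0,1]^2$ such that:*

1. *$X(1,y)=e^{i\theta y}UX(0,y)A$ and $X(x,1)=VX(x,0)B$;*
2. *$\|X_x\|\le\alpha$ and $\|X_y\|\le\beta$;*
3. *$|\sigma_j(X(x,y))-\sqrt{\lambda_j}|\le d$ for all $j,x,y$.*

*Proof.* Let $\Phi_f$ be the matrix with columns $f_{m,b}$, $(m,b)\in\Lambda$. It is linear in $f$, with $\|\Phi_f\|\le\|f\|_G$ and $\Phi_g=G_\Lambda^H$. Time-frequency shifts commute up to phases. Hence there are diagonal unitary matrices $A,B$, independent of $f$, with
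$$\Phi_{Uf}=U\Phi_fA,\qquad\Phi_{Vf}=V\Phi_fB. \tag{6}$$

Define $X(x,y)=\Phi_{\psi(x,y)}$, where
$$\psi(x,y)=\big((1-x)I+xe^{i\theta y}U\big)\big((1-y)I+yV\big)g .$$
Clearly $\psi(1,y)=e^{i\theta y}U\psi(0,y)$. Since $VU=e^{i\theta}UV$, we also have $\psi(x,1)=V\psi(x,0)$. Together with (6), this proves part 1.

The derivatives are
$$\psi_x=(1-y)(e^{i\theta y}U-I)g+yV(e^{i\theta(y-1)}U-I)g,$$
$$\psi_y=\big((1-x)I+xe^{i\theta y}U\big)(V-I)g+i\theta xe^{i\theta y}U\big((1-y)I+yV\big)g .$$
The norm $\|\cdot\|_G$ is invariant under $U$ and $V$, and $|e^{it}-1|\le|t|$. Thus $\|\psi_x\|_G\le\alpha$ and $\|\psi_y\|_G\le\beta$, which proves part 2.

By part 1, the four corner values of $X$ all have the singular values $\sqrt{\lambda_j}$. Every point of the square is within $1/2$ of some corner in each coordinate. Part 3 now follows from part 2 and Proposition 1. ∎

**Theorem 1.** *For every pattern and every admissible pair,*
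$$\lambda_k\le\Big(\frac{\alpha+\beta}2\Big)^2 .$$
*In particular, if some admissible pair has $\alpha+\beta<2$, then the bank has no tight systematic form.*

*Proof.* Suppose that $\det X$ has no zero on the square. Then it has a continuous logarithm $F$. By Lemma 3 and continuity, there are constants $c,c'$ such that
$$F(1,y)-F(0,y)=c+2\pi isy,\qquad F(x,1)-F(x,0)=c' .$$
The number $F(1,1)-F(0,1)-F(1,0)+F(0,0)$ then equals both $2\pi is$ and $0$, a contradiction. So $X$ is singular at some point, and part 3 of Lemma 3 gives $\sqrt{\lambda_k}\le d$. ∎

One small eigenvalue does not make the gain large. If $d$ is of order $1/\min\{D,L\}$, an eigenvalue equal to $d^2$ contributes only $O(1)$ to (4), because $k=DL$. To control the rest of the spectrum, put
$$h(\tau)=\frac1k\sum_{j=1}^k\frac1{\tau+\lambda_j},\qquad\tau>0 .$$
This function is decreasing, and $h(\tau)\le\gamma(\Lambda)$.

**Lemma 4.** *For every admissible pair and every $\tau>d^2$,*
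$$-h'(\tau)+a\,h(\tau)\ge\frac a\tau\Big(1-\frac d{\sqrt\tau}\Big)^4. \tag{7}$$

*Proof.* Apply Lemma 1 to the family in Lemma 3. The boundary relations give $P(x,1)=P(x,0)$. On the right edge, differentiating the factor $e^{i\theta y}$ produces one extra term:
$$Q(1,y)-Q(0,y)=\theta\operatorname{tr}(RX^HX)(0,y)=\theta\big(k-\tau\operatorname{tr}R(0,y)\big).$$
Integrating $Q_x-P_y$ over the square and using (1), we obtain
$$\theta\int_0^1\big(k-\tau\operatorname{tr}R(0,y)\big)\,dy\le2\tau\alpha\beta\iint_{[0,1]^2}\operatorname{tr}R^2\,dx\,dy. \tag{8}$$

Let $\kappa=1-d/\sqrt\tau\in(0,1)$. The function $\sigma\mapsto\sqrt{\tau+\sigma^2}$ is 1-Lipschitz. Part 3 of Lemma 3 therefore gives
$$\sqrt{\tau+\sigma_j(X)^2}\ge\sqrt{\tau+\lambda_j}-d\ge\kappa\sqrt{\tau+\lambda_j}.$$
Hence $\operatorname{tr}R\le k\kappa^{-2}h(\tau)$ and $\operatorname{tr}R^2\le-k\kappa^{-4}h'(\tau)$ throughout the square. Substituting in (8) yields
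$$-h'\ge a\big(\kappa^4/\tau-\kappa^2h\big),$$
which implies (7). ∎

## VI. Performance Analysis

**Theorem 2.** *For every tight DFT filter bank, every admissible pair, and every pattern,*
$$\gamma(\Lambda)\ge a\left(\ln\frac1{a(\alpha+\beta)^2}-5\right),\qquad a=\frac{\pi s}{k\alpha\beta}. \tag{9}$$

*Proof.* By (7) and Bernoulli's inequality, for $\tau>d^2$,
$$\big(-e^{-a\tau}h(\tau)\big)'\ge ae^{-a\tau}\Big(\frac1\tau-\frac{4d}{\tau^{3/2}}\Big).$$
Integrate from any $\tau_0\ge16d^2$ to infinity. This gives
$$h(\tau_0)\ge e^{-a\tau_0}h(\tau_0)\ge a\left(\int_{a\tau_0}^\infty\frac{e^{-t}}t\,dt-\frac{8d}{\sqrt{\tau_0}}\right).$$
For $0<z\le1$, the bound $e^{-t}\ge1-t$ gives $\int_z^\infty e^{-t}t^{-1}dt\ge\ln(1/z)-1$. For $z>1$ the same inequality is trivial. Therefore
$$h(\tau_0)\ge a\left(\ln\frac1{a\tau_0}-3\right),\qquad\tau_0\ge4(\alpha+\beta)^2. \tag{10}$$
Take $\tau_0=4(\alpha+\beta)^2$ and use $3+\ln4<5$. ∎

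*Remark 1.* Inequality (10) shows that the logarithm persists after regularization. It is not caused by a single exceptional eigenvalue.

*Remark 2.* The proofs use only the $k$ selected vectors. With $\gamma$ defined by the last expression in (4), Theorems 1 and 2 hold for any $k$ time-frequency shifts of any $g\in\mathbb C^k$. In Definition 2, one replaces $\|f\|_G$ by $\|\Phi_f\|$ and $\sqrt\rho$ by $\|\Phi_g\|$.

## VII. Characterization of the Best Systematic Filter Banks

### A. An Explicit Pattern

Let $M=2D$, and let $D$ and $L\ge4$ be even. Given a function $\phi:[0,1]\to[0,\pi/2]$, put $t_r=(r+\frac12)/D$ and $\phi_r=\phi(t_r)$. Define
$$g[r]=\frac{\sin\phi_r}{\sqrt D},\qquad g[r+D]=\frac{\cos\phi_r}{\sqrt D},\qquad0\le r<D, \tag{11}$$
with $g=0$ elsewhere. By Lemma 2 and the formula for the diagonal entries, $G^HG=2I$. So this bank is tight.

Let $\Lambda_0$ consist of the odd channels in block $0$ and the even channels in every other block. The exceptional block moves the sampling grid of the Zak transform half a step away from its zero. Offsets of this kind are a known device [15], [5, Remark 4.3].

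**Lemma 5.** *The eigenvalues for $\Lambda_0$ are*
$$1+\sin(2\phi_r)\cos\frac{(2\nu+1)\pi}L,\qquad0\le r<D,\quad0\le\nu<L. \tag{12}$$
*If no $\phi_r$ equals $\pi/4$, then*
$$\gamma(\Lambda_0)\le\frac1D\sum_{r=0}^{D-1}\min\Big\{L,\frac1{|\cos2\phi_r|}\Big\}. \tag{13}$$

*Proof.* Up to a sign, the output of channel $b$ in block $m$ is
$$\frac1{\sqrt D}\sum_{r=0}^{D-1}e^{-\pi ibr/D}\Big(\sin\phi_r\,\mathbf x[mD+r]+(-1)^b\cos\phi_r\,\mathbf x[(m+1)D+r]\Big).$$
When $b$ runs through one parity class, the matrix $(D^{-1/2}e^{-\pi ibr/D})_{b,r}$ is unitary. Hence $G_{\Lambda_0}$ has the same singular values as
$$\bigoplus_{r}\big(\sin\phi_r\,I+\cos\phi_r\,C\big),$$
where $C$ is the cyclic shift of size $L$ with one sign reversed. The matrix $C$ is unitary, and its eigenvalues are the roots of $\zeta^L=-1$. This proves (12).

Fix $r$ and let $\mu=\min\{\tan\phi_r,\cot\phi_r\}<1$. For $|\zeta|=1$, the Poisson expansion gives
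$$\frac1{|\sin\phi_r+\zeta\cos\phi_r|^2}=\frac1{|\cos2\phi_r|}\sum_{j\in\mathbb Z}(-\mu)^{|j|}\zeta^j .$$
Since $L$ is even, the mean of this expression over $\zeta^L=-1$ is
$$\frac1{|\cos2\phi_r|}\cdot\frac{1-\mu^L}{1+\mu^L}.$$
This is at most $1/|\cos2\phi_r|$. It is also at most $L$, because $1-\mu^L\le L(1-\mu)$ and $|\cos2\phi_r|=(1-\mu^2)/(1+\mu^2)\ge1-\mu$. ∎

### B. The Least Variance Gain of Standard Windows

Call $\phi\in C^2[0,1]$ a *standard profile* if $\phi(0)=0$, $\phi(1-t)=\pi/2-\phi(t)$, and $\phi$ is nondecreasing and convex on $[0,\frac12]$. Put $v=\phi'(\frac12)$. Two examples are:

- the sine window, with $\phi(t)=\pi t/2$ and $v=\pi/2$;
- the Vorbis window, with $\phi(t)=\frac\pi2\sin^2(\pi t/2)$ and $v=\pi^2/4$.

**Theorem 3.** *Let $\phi$ be a standard profile. Let $D$ and $L\ge4$ be even, and put $N=\min\{D,L\}$. For the twofold oversampled bank (11),*
$$\min_\Lambda\gamma(\Lambda)=\frac1v\ln N+O(1). \tag{14}$$
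*Moreover,*
$$\frac12\Big(\frac{v^2}{D^2}+\frac{\pi^2}{L^2}\Big)\big(1-O(N^{-1})\big)\le\max_\Lambda\lambda_k\le\frac12\Big(\frac vD+\frac\pi L\Big)^2\big(1+O(N^{-1})\big). \tag{15}$$
*The implied constants depend only on $\phi$. The pattern $\Lambda_0$ achieves (14) and the lower bound in (15).*

*Proof.* See Appendix A. ∎

The proof shows that the leading constant in Theorem 2 cannot be increased. The two sides of (15) are asymptotically equal when $N\to\infty$ and $D/L$ tends to $0$ or $\infty$, so the constant in Theorem 1 is also sharp.

The contrast with [1] is direct. At redundancy two, the rectangular prototype admits gain exactly one. For a standard profile, every pattern has a gain that diverges with $N$, and no irregular pattern improves on $\Lambda_0$ by more than an additive constant.

### C. The Smoothness Compatible with Bounded Gain

Let $\omega:[0,1]\to[0,1]$ be continuous, strictly increasing, and concave, with $\omega(0)=0$ and $\omega(1)=1$. Put
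$$I_\omega(D)=\int_{1/D}^1\frac{dt}{\omega(t)} .$$

**Definition 3.** Let $q$ be a positive integer and $K>0$. A prototype is *$(q,K,\omega)$-regular* if it is supported on at most $qD$ cyclically consecutive samples and
$$\sqrt D\,|g[u+s]-g[u]|\le K\omega(s/D)\qquad\text{for all }u\text{ and }1\le s\le D .$$

**Theorem 4.**

1. *Consider a tight bank with redundancy at most $\rho_0$, with $L\ge D$, and with a $(q,K,\omega)$-regular prototype. Every pattern satisfies $\gamma(\Lambda)\ge c\,I_\omega(D)$, where $c>0$ depends only on $q$, $K$, and $\rho_0$.*
2. *For all even $D$ and even $L\ge4$, there is a tight bank with redundancy two and a $(2,\pi,\omega)$-regular prototype such that $\gamma(\Lambda_0)\le4I_\omega(D)$.*

*Proof.* See Appendix B. ∎

Fix $q\ge2$, $K\ge\pi$, and redundancy two, and let $D\to\infty$ through even values with $L\ge D$. The least gain over all regular prototypes and all patterns then has the following orders.

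| Modulus $\omega(t)$ | Least variance gain |
|---|---|
| $t$ | $\Theta(\ln D)$ |
| $t\ln(e/t)$ | $\Theta(\ln\ln D)$ |
| $t^\epsilon$, fixed $0<\epsilon<1$ | $\Theta(1)$ |

In general, the least gain stays bounded if and only if $\int_0^1dt/\omega(t)<\infty$.

*Remark 3.* The lower bounds also apply to FIR banks on $\ell^2(\mathbb Z)$ with a periodic pattern whose selected rows form a boundedly invertible operator. In that case the gain per sample is the mean over the unit circle of the normalized trace of $(HH^H)^{-1}$, where $H$ is the square polyphase matrix of the selected rows. This function is continuous, and the cyclic gains are its Riemann sums. Letting $L\to\infty$ gives $\gamma\ge v^{-1}\ln D-O(1)$ in the setting of Theorem 3, and $\gamma\ge cI_\omega(D)$ in the setting of Theorem 4.

## VIII. Conclusions

The tight systematic frames of [1] do not extend to DFT filter banks with smooth prototypes, even under integer oversampling. We proved a lower bound on the variance gain for every placement of the systematic samples. For standard twofold oversampled banks with even decimation, it gives the least gain up to an additive constant. For long signals and prototypes of length $O(D)$, an integral test on the modulus of continuity decides whether bounded gain is possible at redundancy two.

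We have not determined the additive constant in (14), or whether $\Lambda_0$ is exactly optimal. The lower bounds hold at every redundancy, but our matching constructions are for redundancy two. The best dependence on the redundancy remains open.

## Appendix

### A. Proof of Theorem 3

Write $z=t-\frac12$. Convexity and symmetry give $0\le\phi'\le v$. They also show that $\phi(t)-\pi/4$ has the sign of $z$, with
$$\frac\pi2|z|\le\Big|\phi(t)-\frac\pi4\Big|\le\frac\pi4 .$$
Consequently,
$$z\cos2\phi(t)\le0,\qquad|\cos2\phi(t)|\ge\sin(\pi|z|)\ge2|z|. \tag{16}$$

*The shift.* Let $f=\sqrt D\,(g-Tg)$, which vanishes outside $J=\{0,\dots,2D\}$. For $1\le r<D$,
$$|f[r]|^2+|f[r+D]|^2=4\sin^2\frac{\phi_r-\phi_{r-1}}2\le\frac{v^2}{D^2},$$
and both points have weight one in (2).

Since $\phi_{D-1}=\pi/2-\phi_0$, the remaining entries are
$$f[0]=\sin\phi_0,\qquad f[D]=0,\qquad f[2D]=-\sin\phi_0 .$$
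The points $0$ and $2D$ have weight two. The weighted sum for this residue class is thus $4\sin^2\phi_0\le v^2/D^2$. Lemma 2 gives
$$\|Tg-g\|_G\le\sqrt2\,v/D .$$

*The modulation.* Choose $\eta'=e^{-2\pi i(D-1/2)/k}$. For $0\le u<2D$,
$$|(Vg-g)[u]|\le\frac{2\pi}k\,\Big|u+\frac12-D\Big|\,|g[u]| .$$
With $z=t_r-\frac12$, the bounds (16) give
$$\Big(\frac12-z\Big)^2\sin^2\phi_r+\Big(\frac12+z\Big)^2\cos^2\phi_r=\frac14+z^2+z\cos2\phi_r\le\frac14 .$$
Lemma 2, now with all weights equal to one, yields
$$\|Vg-g\|_G^2\le2\Big(\frac{2\pi}k\Big)^2\frac{D^2}4=\frac{2\pi^2}{L^2}.$$

*Bounds for all patterns.* For $s=1$ we have $\theta\sqrt\rho=2\sqrt2\,\pi/k$. So the pair
$$\alpha=\frac{\sqrt2}D\Big(v+\frac{2\pi}L\Big),\qquad\beta=\frac{\sqrt2\,\pi}L\Big(1+\frac2D\Big)$$
is admissible. For this pair,
$$a=\frac1{2(v+2\pi/L)(1+2/D)}=\frac1{2v}+O(N^{-1}),\qquad\alpha+\beta=\Theta(N^{-1}).$$
Theorem 2 gives $\gamma(\Lambda)\ge v^{-1}\ln N-O(1)$ for every pattern. Theorem 1 gives the upper bound in (15).

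*The pattern $\Lambda_0$.* Taylor's formula gives $|\cos2\phi(t)|=2v|z|+O(z^2)$. Combining this with (16), we obtain
$$\frac1{|\cos2\phi(t)|}\le\frac1{2v|z|}+O(1).$$
As $D$ is even, the numbers $|t_r-\frac12|$ are $(j+\frac12)/D$ for $0\le j<D/2$, each occurring twice. By (13),
$$\gamma(\Lambda_0)\le\frac2D\sum_{j=0}^{D/2-1}\min\Big\{L,\frac D{2v(j+\frac12)}\Big\}+O(1).$$
If $L\ge D$, the right side is at most $v^{-1}\ln D+O(1)$. If $L<D$, the terms with $j<D/L$ contribute at most $4$, and the others contribute at most $v^{-1}\ln L+O(1)$. This proves (14).

Finally, the smallest number in (12) is $1-\cos\xi\cos(\pi/L)$, where
$$\xi=2\phi\Big(\frac12+\frac1{2D}\Big)-\frac\pi2=\frac vD+O(D^{-2}).$$
Expanding the two cosines proves the lower bound in (15). ∎

### B. Proof of Theorem 4

Concavity implies that $\omega(t)\ge t$, that $\omega$ is subadditive, and that $\omega(t')\le2\omega(t)$ whenever $t'\le2t$.

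*Part 1.* We may assume that $\gamma=\gamma(\Lambda)$ is finite. Suppose $f$ is supported on at most $(q+1)D$ consecutive samples. Each residue class modulo $D$ or $M$ meets these samples in at most $q+1$ points, so (2) gives
$$\|f\|_G\le(q+1)\sqrt M\,\max_u|f[u]| .$$
For $1\le s\le D$, it follows that
$$\|T^sg-g\|_G\le(q+1)\sqrt{\rho_0}\,K\omega(s/D).$$
Choose $\eta'$ so that $V$ acts as the identity at the first sample of the support of $g$. Using (3), we obtain
$$\|Vg-g\|_G\le2\pi q(q+1)\sqrt{\rho_0}\,/L .$$
Also $\theta\le2\pi/L$ and $1/L\le1/D\le\omega(s/D)$. Hence there is a constant $C\ge1$, depending only on $q,K,\rho_0$, such that $(\alpha,C/L)$ is admissible for the step $s$ whenever $\alpha\ge C\omega(s/D)$.

Put $b_j=\omega^{-1}(2^{-j})$ and $\mathcal J=\{j\ge0:b_j\ge1/D\}$. The intervals $[b_{j+1},b_j]$ with $j\in\mathcal J$ cover $[1/D,1]$, so
$$I_\omega(D)\le2\sum_{j\in\mathcal J}2^jb_j. \tag{17}$$
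For $j\in\mathcal J$, take
$$s=\lfloor Db_j\rfloor\ge Db_j/2,\qquad\alpha=C2^{-j},\qquad\beta=C/L .$$
This pair is admissible. Since $1/L\le b_j\le2^{-j}$, we have $d\le\alpha$. The corresponding value of $a$ is
$$a_j=\frac{\pi s2^j}{C^2D}\ge\frac{2^jb_j}{C^2}.$$
On the interval $E_j=[4C^24^{-j},\,16C^24^{-j}]$ we have $d/\sqrt\tau\le\frac12$. Lemma 4 then gives
$$-h'(\tau)\ge a_j\Big(\frac1{16\tau}-\gamma\Big).$$

Suppose first that $4^j\ge512C^2\gamma$. Then $\gamma\le1/(32\tau)$ on $E_j$, so
$$\int_{E_j}(-h')\,d\tau\ge\frac{a_j\ln4}{32}\ge\frac{2^jb_j}{32C^2}.$$
The intervals $E_j$ have disjoint interiors, and $\int_0^\infty(-h')\,d\tau=\gamma$. These indices therefore contribute at most $32C^2\gamma$ to the sum in (17).

The remaining indices satisfy $2^j<23C\sqrt\gamma$. Since $b_j\le1$ and $\gamma\ge1$, they contribute at most $46C\sqrt\gamma\le46C\gamma$. Thus $I_\omega(D)\le156C^2\gamma$.

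*Part 2.* Use (11) with
$$\phi(t)=\frac\pi4+\frac\pi4\operatorname{sgn}(2t-1)\,\omega(|2t-1|).$$
We have $|\phi(t)-\phi(t')|\le\frac\pi2\omega(|t-t'|)$. This follows from subadditivity when $t$ and $t'$ lie on the same side of $\frac12$, and from concavity when they lie on opposite sides.

Let $W(t)$ equal $\sin\phi(t)$ on $[0,1]$, $\cos\phi(t-1)$ on $[1,2]$, and zero elsewhere. This function is continuous, and $\sqrt D\,g[u]=W((u+\frac12)/D)$. The integers cut an interval of length at most one into at most two pieces. Hence $|W(t)-W(t')|\le\pi\omega(|t-t'|)$ for $|t-t'|\le1$, and $g$ is $(2,\pi,\omega)$-regular.

Finally,
$$|\cos2\phi_r|=\sin\Big(\frac\pi2\,\omega(|2t_r-1|)\Big)\ge\omega(|2t_r-1|)>0 .$$
By (13),
$$\gamma(\Lambda_0)\le\frac2D\sum_{j=0}^{D/2-1}\frac1{\omega((2j+1)/D)}\le4\sum_{j=0}^{D/2-1}\int_{(2j+1)/D}^{(2j+2)/D}\frac{dt}{\omega(t)}\le4I_\omega(D).\qquad∎$$
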